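\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,enumitem,hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{remark}[theorem]{Remark}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\st}[1]{\langle #1\rangle}
\newcommand{\uN}{u_{\mathrm{NE}}}
\newcommand{\uM}{u_{\mathrm{MLF}}}

\title{Cheap Advertising, Chaos and Continued Fractions\\ in a Repeated Mean Field Duopoly}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We repeat the mean field advertising duopoly of Carmona and Dayan{\i}kl{\i}, with their parameter values. Two myopic companies revise their advertising in turn, and the consumers' choices become their initial preferences in the next period. If the companies take market shares as given, play converges to a Nash equilibrium for every cost of advertising $c>0$ and every initial state. If they anticipate the consumers, play converges from every initial state to a Multi-Leader-Follower Nash equilibrium when $c>c_0\approx0.1655$, and this explicit constant cannot be lowered. When $c\le1/75$, anticipating play never converges. Under a fixed tie-breaking rule, it reduces in finite time to a piecewise expanding interval map with a unique absolutely continuous invariant probability. For $c\le1/125$ this map is exactly a continued fraction algorithm with numerator $1/(4c)$, whose digits are the durations of the successive advertising campaigns minus two. As $c\to0$, the average cost of a company in this regime is asymptotic to $\frac13(2/c)^{1/3}$, against $1/(8c)$ without anticipation.
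\end{abstract}

\noindent{\small\textbf{AMS subject classifications.} 91A16, 91A26, 37E05, 11K50}

\section{Problem Statement and Literature Review}

This paper concerns the advertising duopoly introduced by Carmona and Dayan{\i}kl{\i} \cite{CD}. Two companies, the \emph{major players}, decide how much to advertise. A continuum of consumers, the \emph{minor players}, divide their consumption between the two products in a mean field game. The game is played once and is studied under two notions of equilibrium. In a Nash equilibrium (NE), a company takes the market shares as given. In a Multi-Leader-Follower Nash equilibrium (MLF-NE), it anticipates the reaction of the consumers. The authors find that the second behavior is cheaper for the companies, and they recommend it.

The game takes a distribution of preferences as its input and produces a new one, so it can be played again. We ask \emph{where the market goes if the companies follow this recommendation period after period}. We keep the cost functions and parameter values of \cite{CD}. The companies revise their advertising in turn, and each revision minimizes the cost of the current period. The state of the resulting system is an advertising level together with a probability measure, and its only parameter is the cost of advertising $c$.

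Alternating revisions are classical in duopoly theory. In price competition they produce Edgeworth cycles, in which a long phase of undercutting ends with a large jump; see Maskin and Tirole \cite{MT}. The campaigns found below have the same sawtooth shape. Out-of-phase advertising pulses arise, by a different mechanism, in Villas-Boas \cite{VB}.

Chaos in duopolies goes back to Rand \cite{Rand}, Dana and Montrucchio \cite{DM} and Puu \cite{Puu}. Bifurcations in a duopoly with advertising are studied in \cite{MS}, and chaos caused by piecewise linear best replies in \cite{RG}. For learning rules with a step size, Li--Yorke chaos is proved for markets in \cite{CLP} and for autobidding auctions in \cite{AGPS}, and natural invariant measures for a congestion game are studied in \cite{BCFMP}. Our companies have no step size: they solve their one-period problems exactly. We obtain ergodic chaos on a whole interval of costs, and we identify the regime reached from every initial state.

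The map that appears is known in number theory. Kraaikamp and Langeveld \cite{KL} studied the continued fractions generated by $z\mapsto N/z \bmod 1$ on an interval $[\alpha,\alpha+1]$. For integer $N\ge2$, de Jonge, Kraaikamp and Nakada \cite{JKN} proved that this map has a unique, ergodic, absolutely continuous invariant probability. We need real $N$, an additional branch, and a coordinate recording which company moves. We therefore give a direct proof, by a standard interval growth argument and the theorem of Lasota and Yorke \cite{LY}. Our contribution here is the exact reduction of the game to this map. We know of no earlier market model whose best responses were shown to run a continued fraction algorithm.

Our conclusions are as follows. Companies that do not anticipate the consumers always reach an equilibrium (Theorem~\ref{th:ne}). Anticipating companies do so if $c>c_0\approx0.1655$, and they can be trapped in a cycle if $0.16\le c<c_0$ (Theorem~\ref{th:conv}). If $c\le1/75$, they enter an endless sequence of campaigns. With a fixed tie-breaking rule this sequence is chaotic (Theorem~\ref{th:chaos}), and for $c\le1/125$ it is a continued fraction expansion (Theorem~\ref{th:cf}). The chaotic range contains the value $c=0.01$ used in the experiments of \cite{CD}. We do not classify the plays for $1/75<c\le c_0$.

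Section~\ref{sec:model} sets up the repeated game, and Section~\ref{sec:main} contains the main results with their proofs. Section~\ref{sec:ex} gives an example, and Section~\ref{sec:comp} compares the long-run costs of the two behaviors.

\section{Repeated Mean Field Model}\label{sec:model}

Company 1 revises its advertising in the periods $t=0,2,4,\dots$, and Company 2 in the periods $t=1,3,5,\dots$. The revising company is the \emph{mover} and the other is the \emph{rival}. A \emph{state} is a pair $(y,\nu)\in\mathbb R_+\times\mathcal P([0,1])$. Here $y$ is the rival's advertisement efficiency, and $\nu$ is the distribution of the consumers' preference rates for the mover's product. We give $\mathcal P([0,1])$ the weak topology and write $[v]=\min(1,\max(0,v))$.

\subsection{Minor Players}

Suppose that the mover chooses the efficiency $x\ge0$, and that its market share is $s$. As in \cite{CD}, up to an additive constant, a consumer with inherited rate $u_0$ minimizes
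\[
\tfrac12(u-u_0)^2+\tfrac12(u-s)^2-xu-y(1-u)+\tfrac12\big(u^2+(1-u)^2\big)
\]
over $u\in[0,1]$. With $d=x-y$, the minimizer and the mean field condition are
\begin{equation}\label{eq:mfg}
U(u_0)=\Big[\frac{s+d+u_0+1}{4}\Big],\qquad s=\int U\,d\nu .
\end{equation}
The map $s\mapsto\int U\,d\nu$ is a nondecreasing $\frac14$-contraction of $[0,1]$. So \eqref{eq:mfg} has a unique solution $s=S_\nu(d)$, which is continuous in $(d,\nu)$ and nondecreasing in $d$ and in the inherited rates. Substitution and monotonicity give
\begin{equation}\label{eq:S}
S_{\delta_m}(d)=\Big[\frac{d+1+m}{3}\Big],\qquad S_{\delta_0}\le S_\nu\le S_{\delta_1}.
\end{equation}
When $|d|\le1$ the truncation in \eqref{eq:mfg} is inactive. Hence, if $\nu$ has mean $m$,
\begin{equation}\label{eq:lin}
S_\nu(d)=\frac{d+1+m}{3}\qquad\text{for }|d|\le1 .
\end{equation}

\subsection{Major Players}

A company with efficiency $x$ and share $s$, facing the efficiency $y$, pays
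\begin{equation}\label{eq:J}
J(x;y,s)=-\big(x(1-s)-ys\big)-\frac{x+1}{y+1}+\frac c2x^2
\end{equation}
in the period. The three terms are the Lanchester term, the reward for relative advertising and the spending, all as in \cite{CD}. Throughout we write
\[
w=1+y,\qquad X=\frac1{cw},\qquad r=1-s,\qquad q=\frac2{2+3c},\qquad\kappa=\sqrt{1-q}.
\]
Note that $\kappa$ increases with $c$, while $\kappa/c$ decreases. Up to a term depending only on $y$, the cost \eqref{eq:J} equals $\frac c2(x-X)^2-(x+y)r$.

\subsection{Notions of Play}

\begin{definition}[Nash move]
At the state $(y,\nu)$, the choice $x$ is a Nash move if it minimizes $J(\,\cdot\,;y,s)$ with $s$ held fixed at the value $S_\nu(x-y)$. Equivalently, $cx=1-S_\nu(x-y)+1/w$.
\end{definition}

\begin{definition}[Multi-Leader-Follower move]
The choice $x$ is an MLF move if it minimizes $x\mapsto J(x;y,S_\nu(x-y))$ over $\mathbb R_+$. Equivalently, it minimizes
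\[
\Phi(x)=\frac c2(x-X)^2-(x+y)\,r(x),\qquad r(x)=1-S_\nu(x-y).
\]
\end{definition}

By monotonicity there is exactly one Nash move, and it is at most $2/c$. Since $\Phi(x)-\Phi(0)\ge\frac c2x^2-2x$, MLF moves exist and are at most $4/c$.

After the move $x_t$ the roles are exchanged: $y_{t+1}=x_t$, and $\nu_{t+1}$ is the image of $\nu_t$ under $1-U$. In particular $\nu_{t+1}=\delta_0$ if $s_t=1$, and $\nu_{t+1}=\delta_1$ if $s_t=0$. A \emph{Nash play} or an \emph{MLF play} is a sequence of states linked by moves of the corresponding kind. A constant play is an equilibrium of the one-shot game in the corresponding sense. For initial preferences with mean $\frac12$, the solutions computed in \cite{CD} are the positive roots of
\begin{equation}\label{eq:eq}
c\,\uN=\frac12+\frac1{1+\uN},\qquad(2+3c)\,\uM=\frac32+\frac3{1+\uM}.
\end{equation}

Call a play \emph{complete} if it is indexed by $t\in\mathbb Z$, is bounded, and every $\nu_t$ is a Dirac mass.

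\begin{lemma}\label{lem:red}
For either kind of move, every limit point of a play lies on a complete play.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:red}]
For $t\ge1$ the states lie in the compact set $[0,4/c]\times\mathcal P([0,1])$. Since $U$ is $\frac14$-Lipschitz, the support of $\nu_t$ has diameter at most $4^{-t}$. Suppose that the states converge along $t_n\to\infty$. Extract a subsequence along which the states at times $t_n+t$ converge for each $t\in\mathbb Z$. The limiting measures are Dirac masses. By continuity of $S$, $J$ and $U$, the limiting states are linked by moves of the same kind.
\end{proof}

\section{Main Theoretical Results}\label{sec:main}

\subsection{Nash Play}

\begin{theorem}\label{th:ne}
For every $c>0$, every Nash play converges to $(\uN,\delta_{1/2})$.
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{th:ne}]
By Lemma~\ref{lem:red}, it suffices to show that a complete play stays at this state. In such a play $\nu_t=\delta_{r_{t-1}}$, so
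\[
cx_t=r_t+\frac1{1+x_{t-1}},\qquad r_t=\Big[\frac{x_{t-1}-x_t+2-r_{t-1}}3\Big].
\]
Put $\xi_t=x_t-\uN$, $\rho_t=r_t-\frac12$ and $p_t=1/((1+x_{t-1})(1+\uN))$. For some $\theta_t\in[0,\frac13]$ we have $c\xi_t=\rho_t-p_t\xi_{t-1}$ and $\rho_t=\theta_t(\xi_{t-1}-\xi_t-\rho_{t-1})$. Therefore
\begin{equation}\label{eq:matrix}
\begin{pmatrix}\xi_t\\ \rho_t\end{pmatrix}
=\frac1{c+\theta_t}
\begin{pmatrix}\theta_t-p_t&-\theta_t\\ \theta_t(c+p_t)&-\theta_tc\end{pmatrix}
\begin{pmatrix}\xi_{t-1}\\ \rho_{t-1}\end{pmatrix}.
\end{equation}

If $c<\frac12$, then $x_t\ge1$ for all $t$. Indeed, $x_t<1$ would give $cx_t\ge[x_{t-1}/3]+1/(1+x_{t-1})\ge\frac12$, a contradiction. So, whether or not $c<\frac12$,
\[
\frac c{p_t}=(1+x_{t-1})\Big(c+\frac12+\frac1{1+\uN}\Big)\ge1+\frac1{1+\uN}.
\]
Thus $p_t\le\bar p$ for a constant $\bar p<c$.

Let $L=2c/(1+2c)$ and use the norm $\max(|\xi|,|\rho|/L)$. The operator norm of the map in \eqref{eq:matrix} is the larger of
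\[
\frac{|\theta-p|+\theta L}{c+\theta}\qquad\text{and}\qquad\frac\theta{c+\theta}\cdot\frac{c+p+cL}{L}.
\]
The first is less than $1$ because $\theta L<c$, $L<1$ and $p<c$. The second is less than $1$ because $\theta/(c+\theta)\le1/(1+3c)$ and $c+p+cL<2c+cL=L(1+3c)$. By compactness the contraction is uniform over $(\theta,p)\in[0,\frac13]\times[0,\bar p]$. A bounded two-sided solution of \eqref{eq:matrix} is therefore zero.
\end{proof}

\subsection{Best Responses in Multi-Leader-Follower Play}

Call a move a \emph{blitz} if it captures the whole market, so that $s=1$. We say that a blitz is \emph{forced} if it is the only MLF move.

\begin{proposition}\label{prop:br}
\begin{enumerate}[label=(\alph*)]
\item A blitz is optimal at $(y,\nu)$ if and only if $\Phi\ge0$ on $\mathbb R_+$. Its size is then $x=X$.
\item Let $\nu=\delta_m$ and $a=2-m\in[1,2]$. Define
\begin{gather*}
x^\circ=\frac{a+3/w}{2+3c},\qquad D=\kappa X-y-\frac{(1+\kappa)a}2,\\
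\ell=\min\big\{\max\{x^\circ,\,y+a-3\},\ X+1/c\big\}.
\end{gather*}
Every MLF move other than a blitz equals $\ell$, and every MLF move is at least $x^\circ$. If $D>0$, a blitz is forced. If a blitz is optimal, then $cw^2\le1$; if in addition $x^\circ\ge y+a-3$, then $D\ge0$.
\item If a blitz is forced at $(y,\delta_0)$, it is forced at $(y,\nu)$ for every $\nu$. If a blitz is optimal at $(y,\nu)$, it is optimal at $(y,\delta_1)$ and forced at $(y',\delta_1)$ for $0\le y'<y$.
\end{enumerate}
\end{proposition}

\begin{proof}[Proof of Proposition~\ref{prop:br}]
(a) We always have $\Phi(X)\le0$. A minimizer $x$ with $r(x)=0$ satisfies $\frac c2(x-X)^2\le\Phi(X)$, so $x=X$ and $\min\Phi=0$. Conversely, if $\Phi\ge0$, then $\Phi(X)=0$ and $r(X)=0$.

(b) Here $r(x)=[(y+a-x)/3]$. Hence $\Phi=\min(\Phi_0,\Psi)$, where $\Phi_0(x)=\frac c2(x-X)^2$, $\Psi=\max(\Phi_1,\Phi_2)$, and
\[
\Phi_1(x)=\Phi_0(x)-\frac{(x+y)(y+a-x)}3,\qquad\Phi_2(x)=\Phi_0(x)-(x+y).
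\]
The function $\Psi$ is strictly convex. It equals $\Phi_2$ to the left of $y+a-3$ and $\Phi_1$ to the right. The vertex of $\Phi_2$ is $X+1/c$, and that of $\Phi_1$ is $x^\circ=(1-q)X+qa/2<X+1/c$. So $\ell\ge x^\circ$ is the minimizer of $\Psi$. Since $\Phi=\Psi$ wherever $r>0$, a minimizer of $\Phi$ that is not a blitz minimizes $\Psi$.

Writing $(x+y)(y+a-x)=(y+\frac a2)^2-(x-\frac a2)^2$, we find
\[
3\,\Phi_1(x^\circ)=\kappa^2\Big(X-\frac a2\Big)^2-\Big(y+\frac a2\Big)^2,\qquad D=\kappa\Big(X-\frac a2\Big)-\Big(y+\frac a2\Big).
\]
If $D>0$, then $\Psi\ge\Phi_1>0$, so $\Phi\ge0$ with equality only at $X$. If a blitz is optimal, then $r(X)=0$ gives $X\ge y+a$. Hence $cw^2\le1$, $X>a/2$ and $X\ge x^\circ$. If also $x^\circ\ge y+a-3$, then $\Phi_1(x^\circ)=\Psi(x^\circ)\ge0$, so $D\ge0$.

(c) By \eqref{eq:S}, $\Phi$ is pointwise smallest for $\nu=\delta_0$ and largest for $\nu=\delta_1$. With (a), this proves the two claims at fixed $y$. Now let a blitz be optimal at $(y,\delta_1)$, and use primes for the state $(y',\delta_1)$. Then $X'>X\ge y+1$. For $x\le y'+1$,
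\[
(x+y')\,r'(x)\le(x+y)\,r(x)\le\tfrac c2(X-x)^2<\tfrac c2(X'-x)^2 .
\]
For $x>y'+1$ we have $r'(x)=0$. So $X'$ is the only minimizer.
\end{proof}

\begin{remark}
The best response used in \cite[Section 4.2]{CD} is $x^\circ$. It solves the first order condition when no consumer is at $0$ or $1$, but it need not be the global minimizer. For instance $\uM<2$, so Lemma~\ref{lem:thr} below shows that $\uM$ is not a best response to itself when $c\le1/75$. We do not use the existence theorem stated in that section.
\end{remark}

From now on $\st w$ denotes the state $(w-1,\delta_1)$, in which the mover holds the whole market. At this state $x^\circ=g(w)-1$, where
\begin{equation}\label{eq:gh}
g(w)=1+\frac{1+3/w}{2+3c}.
\end{equation}
We also set $h(w)=1/(c\,g(w))$, so that
\begin{equation}\label{eq:hprime}
h'(w)=\frac{2+3c}{3c\,((1+c)w+1)^2}.
\end{equation}

\subsection{Multi-Leader-Follower Play with Expensive Advertising}

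Let $\omega=\frac32(1+c)$, $W=1/(c\omega)$ and $\bar a=(5+\omega-W)/3$. Let $\Delta(c)$ be the expression $D$ evaluated at $w=\omega$ and $a=\bar a$, that is,
\[
6\Delta(c)=(1+7\kappa)W-(7+\kappa)\omega-5\kappa+1 .
\]
This is strictly decreasing in $c$, since $W$ and $\kappa W$ decrease while $\kappa$ and $\omega$ increase. We have $6\Delta(0.165)=0.043\ldots$ and $6\Delta(1/6)=-0.10\ldots$. So $\Delta$ has a unique zero $c_0\in(0.165,1/6)$; numerically $c_0\approx0.1655$.

\begin{theorem}\label{th:conv}
If $c>c_0$, every MLF play converges to $(\uM,\delta_{1/2})$. If $0.16\le c<c_0$, a cycle of three states attracts all MLF plays from a nonempty open set of initial states.
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{th:conv}]
The first two parts, together with Lemma~\ref{lem:red}, prove convergence. The third constructs the cycle.

\medskip\noindent\textbf{1. For $c>c_0$, a complete play contains no blitz.}
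Let $M=\sup_tx_t$. By Proposition~\ref{prop:br}(b), each move is a blitz, or equals $x_t^\circ$, or satisfies $x_t\le y_t-1\le M-1$. So $M$ is the supremum of the moves of the first two kinds.

Suppose that a blitz occurs. Then $c\le1$. Since $X_t\le1/c$ and $x_t^\circ\le5/(2+3c)\le1/c$, we get $M\le1/c$. Hence, for all $t$,
\[
x_t\ge x_t^\circ\ge\frac{1+4c}{(1+c)(2+3c)}\ge\frac12 .
\]
Thus $w_t\ge\frac32$, $X_t\le2/(3c)$ and $x_t^\circ\le2q$. At a blitz, $w\le c^{-1/2}<\frac52$, so $y+a-3<\frac12\le x^\circ$. Therefore $D\ge0$ at every blitz, and in particular
\begin{equation}\label{eq:star}
\kappa X\ge y+\frac{1+\kappa}2 .
\end{equation}

\emph{First assume that $c\ge2/9$}, so that $\kappa\ge\frac12$. Then $M\le3$, so $w_t\le4$ and $x_t\ge x^\circ_t\ge7q/8$ for all $t$. Also $\kappa X=3q/(2\kappa w)\le3q/w$. So \eqref{eq:star} gives $3q\ge(1+\frac{7q}8)(\frac34+\frac{7q}8)$, that is, $49q^2-94q+48\le0$. This is impossible, since the discriminant is negative.

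\emph{Now assume that $c_0<c<2/9$}, so that $\kappa<\frac12$. By \eqref{eq:star}, a blitz has size $X\ge\frac12+\frac1\kappa\ge1+2q$; the last inequality is $\frac1\kappa+2\kappa^2\ge\frac52$, which holds on $(0,\frac12]$. Hence every move other than a blitz is at most $M-1$, and $M$ is the supremum of the blitzes. Passing to a limit of time translates, we may assume that the move at time $0$ is a blitz of size $M$.

Write $w=w_0$, $y=y_0$, $v=w_{-1}$ and $b=a_{-1}$, so that $M=1/(cw)$. We have $y<1$: otherwise \eqref{eq:star} gives $M>\frac72$, while $M\le1/(2c)<\frac72$. Moreover
\begin{equation}\label{eq:prev}
y=x_{-1}\ge\frac{b+3/v}{2+3c}.
\end{equation}
If the move at time $-2$ were a blitz, we would have $b=2$ and $v\le1+2/(3c)\le1/c$, and \eqref{eq:prev} would give $y\ge1$. So it is not a blitz, and $v=1+x_{-2}\le M=1/(cw)$. Inserting this in \eqref{eq:prev} gives
\[
w\ge\omega+\frac{b-1}2,\qquad\text{hence}\qquad v\le M\le W.
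\]
Since $W>\omega$, it follows that $a_0=2-[(v+b-w)/3]\ge\bar a-(b-1)/3$. At time $0$ we conclude that
\[
D\le\Delta(c)-\frac{b-1}2+\frac{(1+\kappa)(b-1)}6\le\Delta(c)<0,
\]
which contradicts $D\ge0$.

\medskip\noindent\textbf{2. For $c>c_0$, a complete play is constant.}
As there is no blitz, $M\le\sup_tx_t^\circ\le5q/2$. So $w\le\frac72$ and $x^\circ\ge\frac q2(a+\frac67)$ at all times. This gives $y+a-3-x^\circ\le\frac{15}{14}q-1<0$, because $q<0.81$. Every move therefore equals $x^\circ$ and has $0<r<1$:
\[
y_{t+1}=\frac q2\Big(a_t+\frac3{1+y_t}\Big),\qquad a_{t+1}=2-\frac{y_t+a_t-y_{t+1}}3 .
\]
Put $\xi_t=y_t-\uM$ and $\zeta_t=a_t-\frac32$. Then
\[
\xi_{t+1}=\tfrac q2\zeta_t-p_t\xi_t,\qquad-3\zeta_{t+1}=(1+p_t)\xi_t+(1-\tfrac q2)\zeta_t ,
\]
where $p_t=3q/(2(1+y_t)(1+\uM))$. Since $y_t,\uM\ge q/2$, we have $p_t\le p:=6q/(2+q)^2$. In the supremum norm, the second equation gives $\|\zeta\|\le2(1+p)\|\xi\|/(4+q)$. The first then gives
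\[
\|\xi\|\le\frac{q+2p(2+q)}{4+q}\,\|\xi\| .
\]
As $2p(2+q)=12q/(2+q)<4$, we get $\xi=\zeta=0$.

\medskip\noindent\textbf{3. The cycle.}
Let $0.16\le c<c_0$. Then $1.74\le\omega<1.75$ and $3.4<W<3.6$. At $\st W$ no blitz is optimal, since $cW^2>1$. The move is $x^\circ=\omega-1>W-3$, and it leads to the state $\sigma=(\omega-1,\delta_{2-\bar a})$. At $\sigma$ we have $D=\Delta(c)>0$, so a blitz of size $W$ is forced, and it leads to $(W,\delta_0)$. There no blitz is optimal, and $x^\circ<\frac32<W-1<1/c$. So the move is $W-1$, its share is $0$, and the play is back at $\st W$.

All these inequalities are strict. So for $w$ near $W$, the play goes from $\st w$ to $\st{h(w)}$ in three periods. We have $h(W)=W$, and $h'(W)=\kappa^2<1$ by \eqref{eq:hprime}. Such plays therefore converge to the cycle. Finally, at every state close to $\sigma$, all MLF moves are close to $W$ by continuity. They satisfy $x-y>2$, so they are blitzes by \eqref{eq:S}. One further move leads to $\st w$ with $w$ near $W$.
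\end{proof}

\subsection{Multi-Leader-Follower Play with Cheap Advertising}

In this subsection $0<c\le1/75$. We proceed in three steps:
\begin{enumerate}
\item We find the level below which a company launches a blitz.
\item We show that every play reaches a blitz, and we compute the play from then on.
\item We study the map that sends one campaign to the next.
\end{enumerate}

Let $w^*$ be the supremum of the $w\ge1$ for which a blitz is optimal at $\st w$. Let $\hat w$ be the positive solution of $g(w)=w-2$.

\begin{lemma}\label{lem:thr}
\begin{enumerate}[label=(\alph*)]
\item For every $\nu$, a blitz is forced if $w\le3$ and is not optimal if $w>w^*$. At $\st w$ it is forced if $w<w^*$ and optimal if $w=w^*$.
\item We have $w^*>3$, $\ 3<\hat w<3.9$, and $\lambda:=1/(c\,w^{*2})\ge4w^*-8>4$.
\item If $c\le1/125$, then $w^*>\hat w$.
\end{enumerate}
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:thr}]
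The quantity $D$ decreases in $c$, $w$ and $a$. For $w\le3$ we thus have $D\ge24/\sqrt{51}-3>0$. In particular $w^*>3$. Also $w^*\le c^{-1/2}$, and the condition $\Phi\ge0$ is closed. So (a) follows from Proposition~\ref{prop:br}(c).

The decreasing function $g(w)-w+2$ is positive at $3$ and negative at $3.9$, which locates $\hat w$. At $\st{w^*}$, the choice $x=w^*-3\in[0,X]$ has $r(x)=1$. So $\Phi(x)\ge0$ gives
\begin{equation}\label{eq:wstar}
2w^*-4\le\frac c2\Big(\frac1{cw^*}-w^*+3\Big)^2\le\frac\lambda2 ,
\end{equation}
which completes (b). For (c), take $w=3.9$ and $a=1$. Then $D\ge\sqrt{3/253}\,(\frac{125}{3.9}-\frac12)-3.4>0.03$, so $w^*\ge3.9$.
\end{proof}

Let $\bar w=\max(w^*,\hat w)$. Split the interval $I=(\bar w-2,\bar w]$ into $A=(\bar w-2,w^*]$ and $B=(w^*,\bar w]$, where $B$ may be empty. For $w\in I$ define
\[
H(w)=\begin{cases}1/(cw),&w\in A,\\ h(w),&w\in B,\end{cases}\qquad
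k(w)=\Big\lceil\frac{H(w)-\bar w}2\Big\rceil,\qquad R(w)=H(w)-2k(w).
\]
Thus $R(w)$ is the representative of $H(w)$ modulo $2$ in $I$. \emph{From now on, a company that is indifferent chooses the blitz.} After the first blitz, this rule matters only at the single state $\st{w^*}$.

\begin{proposition}\label{prop:camp}
Let $c\le1/75$. Every MLF play reaches a state $\st w$ with $w\in I$ in finitely many periods. From such a state, the next moves are
\begin{equation}\label{eq:camp}
H,\quad H-1,\quad H-3,\quad H-5,\quad\dots,\quad H-1-2k,
\end{equation}
with $H=H(w)$ and $k=k(w)\ge1$, preceded by the single move $g(w)-1$ if $w\in B$. The mover's share is $1$ at the first move of \eqref{eq:camp} and $0$ at the others. The state after these moves is $\st{R(w)}$.
\end{proposition}

We call this block of moves a \emph{campaign}. Its \emph{starting point} is $w$, its \emph{type} is $A$ or $B$, and its \emph{duration} is $\tau(w)=k(w)+2+\mathbf 1_B(w)$.

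\begin{proof}[Proof of Proposition~\ref{prop:camp}]
\textbf{1. A blitz occurs.}
A blitz is forced when $y\le2$. So it suffices to show that, for $y>2$ and any $\nu$, an MLF move $x$ that is not a blitz satisfies $x\le y-\frac12$. Let $d=x-y$. By \eqref{eq:S}, $d<2$. If $d\le-1$ there is nothing to prove. If $|d|<1$, then by \eqref{eq:lin} the first order condition gives $x=(2-m+3/w)/(2+3c)<\frac32<y-\frac12$, where $m$ is the mean of $\nu$.

Suppose that $1\le d<2$. Then $r(x)\le r(y+1)=r(y)-\frac13$ by \eqref{eq:lin}, and $r(x)\le(2-d)/3$ by \eqref{eq:S}. Hence
\[
\Phi(y)-\Phi(x)\le2y\big(r(x)-r(y)\big)+d\,r(x)+\frac dw<-\frac43+\frac13+\frac23<0 ,
\]
so $x$ is not optimal.

\medskip\noindent\textbf{2. The play after a blitz.}
A blitz is made at some $w\le w^*$. So its size $Z=1/(cw)$ satisfies $\max(12,\bar w)<4w^*<Z\le1/c$, by Lemma~\ref{lem:thr}(b). It leads to the state $(Z,\delta_0)$. There no blitz is optimal, $a=2$, and $x^\circ<\frac52<Z-1<1/c$. So the move is $\ell=Z-1$, its share is $0$, and the next state is $\st Z$.

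At a state $\st v$ with $\bar w<v\le1/c$, no blitz is optimal, and $x^\circ=g(v)-1<v-3<1/c$. So the move is $v-3$, its share is $0$, and the next state is $\st{v-2}$. After $\lceil(Z-\bar w)/2\rceil\ge1$ such moves, the play is at a state $\st v$ with $v\in I$.

\medskip\noindent\textbf{3. The next blitz.}
At $\st w$ with $w\in A$, the move is a blitz of size $1/(cw)$. If $w\in B$, then $w^*<w\le\hat w$, so the move is $x^\circ=g(w)-1$. Since $g(w)<2$, a blitz of size $1/(c\,g(w))=h(w)$ is then forced. In both cases, Part 2 applies with $Z=H(w)$.
\end{proof}

Parts 1 and 2 do not use the tie-breaking rule. So, however ties are broken, the mover's share takes each of the values $0$ and $1$ infinitely often, and no MLF play converges.

\begin{theorem}\label{th:cf}
Let $c\le1/125$, $N=1/(4c)$ and $\alpha=w^*/2-1$. In any MLF play, let $2z_0,2z_1,\dots$ be the starting points of the successive campaigns, and let $k_0+2,k_1+2,\dots$ be their durations. Then
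\[
z_{n+1}=\frac N{z_n}-k_n\in(\alpha,\alpha+1],\qquad
z_0=\cfrac{N}{k_0+\cfrac{N}{k_1+\cfrac{N}{k_2+\cdots}}}\;.
\]
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{th:cf}]
By Lemma~\ref{lem:thr}(c), $B$ is empty and $I=(2\alpha,2\alpha+2]$. The recursion is the identity $R(w)=1/(cw)-2k(w)$ with $w=2z$. The continued fraction is equivalent to the one with unit numerators and partial denominators $k_0/N,\,k_1,\,k_2/N,\,k_3,\dots$. These are positive and have a divergent sum, so the fraction converges by the Seidel--Stern theorem. Since all $z_n$ are positive, $z_0$ lies between any two consecutive convergents. It is therefore the limit.
\end{proof}

Up to the convention at the endpoints, this is the algorithm of \cite{KL}, with a real numerator. For the next result we use the following theorem of Lasota and Yorke \cite[Theorem 1]{LY}. Let $T$ be a map of a bounded interval with finitely many branches, each $C^2$ up to its endpoints, and with $\inf|T'|>1$. Then the Ces\`aro averages of the images of any probability density converge in $L^1$ to an invariant density of bounded variation. In particular, invariant densities exist, and each has a version of bounded variation.

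\begin{theorem}\label{th:chaos}
Let $c\le1/75$.
\begin{enumerate}[label=(\alph*)]
\item If the first $n$ campaigns from $w,w'\in I$ have the same types and durations, then $|w-w'|\le2^{1-n}$. Every subinterval of $I$ of positive length is mapped onto $I$ by some iterate of $R$.
\item The map $R$ has exactly one absolutely continuous invariant probability $\pi_c$. It is ergodic and equivalent to Lebesgue measure on $I$.
\item For every $\nu_0$ and Lebesgue-almost every $y_0\in[0,2]$, the starting points of the campaigns are equidistributed according to $\pi_c$. In these plays, each company launches asymptotically half of the blitzes and has long-run average market share $\frac12$.
\end{enumerate}
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{th:chaos}]
\textbf{1. Expansion.}
On $A$ we have $|H'|\ge\lambda>4$. On $B$ we have $w<3.9$, so $(1+c)w+1<5$, and \eqref{eq:hprime} gives $H'>51/25$. Thus $R$ at least doubles the distance between two points with the same type and duration. This proves the first claim of (a). Also $A$ has length greater than $1$, so the interval $H(A)$ has length greater than $4$.

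\medskip\noindent\textbf{2. Covering.}
Let $j\in\{0,1\}$ be the parity of the period in which a campaign starts; it identifies the first mover. Identify $(w,j)$ with the point $w+2j$ of the circle $\mathbb T=\mathbb R/4\mathbb Z$. The map $(w,j)\mapsto(R(w),\,j+\tau(w)\bmod2)$ becomes
\[
\hat R(w+2j)=H(w)+2j+2\cdot\mathbf 1_B(w)\pmod4 .
\]
It is continuous on each of the four arcs $A$, $B$, $A+2$ and $B+2$.

Let $K$ be an arc of length $|K|>0$. If $K$ contains $A$ or $A+2$, then $\hat R(K)=\mathbb T$. Otherwise $K$ misses a point of each of these two arcs. It then consists of at most two intervals of type $A$ and one of type $B$. Either an interval of type $A$ has length at least $|K|/4$, or the interval of type $B$ has length at least $|K|/2$. So $\hat R(K)$ is the whole circle, or it contains an arc of length $\gamma|K|$, where $\gamma=\min(\lambda/4,51/50)>1$. By iteration, $\hat R^n(K)=\mathbb T$ for some $n$. Reducing modulo $2$ completes (a).

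\medskip\noindent\textbf{3. The invariant measure.}
Cut $\mathbb T$ open and apply the Lasota--Yorke theorem to $\hat R$. An invariant density $f$ has bounded variation, so it is positive on some arc $K$. Choose $n$ with $\hat R^n(K)=\mathbb T$. The identity
\[
f(v)=\sum_{\hat R^n(u)=v}\frac{f(u)}{|(\hat R^n)'(u)|}
\]
shows that $f>0$ almost everywhere. If $E$ is an invariant set of positive measure, then $f\mathbf 1_E$ is a multiple of an invariant density, so $E$ has full measure. Thus every absolutely continuous invariant probability of $\hat R$ is ergodic and equivalent to Lebesgue measure. Distinct ergodic probabilities are mutually singular, so there is only one.

Its projection $\pi_c$ on $I$ is invariant and ergodic for $R$, and it is equivalent to Lebesgue measure. If $\pi$ is any absolutely continuous invariant probability of $R$, the product of $\pi$ with the uniform law on $\{0,1\}$ is invariant for $\hat R$. Hence $\pi=\pi_c$, and the invariant probability of $\hat R$ is this product. This proves (b).

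\medskip\noindent\textbf{4. Time averages.}
By Birkhoff's theorem, almost every orbit of $\hat R$ is equidistributed for the product measure. Changing $j$ exchanges the two companies. So the mean number of blitzes of Company 1 per campaign is $\frac12$, and the mean of its market share summed over a campaign is $\frac12\int\tau\,d\pi_c$. Since $\tau$ is bounded, Birkhoff's theorem gives the conclusions of (c) from almost every $(w,j)$. If $y_0\le2$, the first move is a blitz, and the first campaign starts at $1/(c(1+y_0))$ modulo $2$. Preimages of null sets under this function of $y_0$ are null, which proves (c).
\end{proof}

\section{An Example and Intuitive Remarks}\label{sec:ex}

The two phases of a campaign come from the first two terms of \eqref{eq:J}. The reward for relative advertising makes a blitz attractive when the rival is quiet, and it makes the size of the blitz inversely proportional to $1+y$. The Lanchester term rewards advertising in proportion to the \emph{rival's} share. Against a loud rival, an anticipating company therefore chooses the largest efficiency that leaves all the consumers with the rival, which lowers the level by a fixed amount. Inversion and repeated subtraction are the two operations of the Euclidean algorithm. The mechanism is thus tied to the cost function of \cite{CD}, and we make no claim about other objectives.

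Take $c=1/148$, so that $N=37$ and $w^*\approx4.09$, and start without advertising: $y_0=0$. For every $\nu_0$, the moves are
\[
148,\,147,\,145,\dots,3;\qquad37,\,36,\,34,\dots,2;\qquad\tfrac{148}3,\,\tfrac{145}3,\dots,\tfrac73;\qquad\dots
\]
and $(z_n)=(2,\frac32,\frac53,\frac65,\frac{11}6,\frac{13}{11},\dots)$.

This play never becomes periodic, and the same holds from $y_0=0$ whenever $N=1/(4c)\ge37$ is prime. The reason is a coprimality phenomenon found by Kraaikamp and Langeveld \cite{KL2}. At $\st4$ we have $D=\kappa(N-\frac12)-\frac72>0$, so $w^*\ge4$. Hence $1<z_n\le\sqrt N$ and $1\le k_n<N$, and $z_0$ is an integer smaller than $N$. Suppose that $z_n=e/f$ in lowest terms, with $N\nmid e$. Then $z_{n+1}=(Nf-k_ne)/e$ is in lowest terms, and its numerator is not divisible by $N$. Since $e>f$, the denominators increase strictly.

\section{Comparison of Nash Play and Multi-Leader-Follower Play}\label{sec:comp}

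In each period, both companies pay \eqref{eq:J} at the efficiencies and shares in force. At a symmetric stationary state with efficiency $u$, this cost is $\frac c2u^2-1$. By \eqref{eq:eq}, $\uM<\uN$. So for $c>c_0$, anticipation lowers the long-run cost of both companies. As $c\to0$, $\uM$ stays bounded, and the stationary formula suggests a cost tending to $-1$. The cost of the actual play tends to infinity instead, though more slowly than under Nash play.

\begin{theorem}\label{th:cost}
As $c\to0$, the following hold uniformly over initial states.
\begin{enumerate}[label=(\alph*)]
\item In Nash play, the long-run average cost of each company is $(1+o(1))/(8c)$.
\item In MLF play, every campaign has a blitz of size $(1+o(1))(2/c)^{2/3}$ and lasts $(\frac12+o(1))(2/c)^{2/3}$ periods. The lower and upper long-run average costs of each company are both $(\frac13+o(1))(2/c)^{1/3}$.
\end{enumerate}
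\end{theorem}

\begin{proof}[Proof of Theorem~\ref{th:cost}]
Part (a) follows from Theorem~\ref{th:ne}, since $\uN\sim1/(2c)$.

For (b), let $c\le1/125$. At $\st w$ with $w$ slightly above $w^*$, the optimal move is $w-3$, and $\Phi(w-3)<0$ because no blitz is optimal. So the first inequality in \eqref{eq:wstar} is an equality:
\[
(4w^*-8)\,c\,w^{*2}=\big(1-cw^*(w^*-3)\big)^2 .
\]
By Lemma~\ref{lem:thr}(b), $w^*=O(c^{-1/3})$. So the right side tends to $1$, and $w^*\sim(4c)^{-1/3}$. Uniformly on $I$, it follows that $H\sim1/(cw^*)\sim(2/c)^{2/3}$ and $\tau\sim H/2$.

Fix a company and a campaign, and number the periods of the campaign $i=0,\dots,k+1$. The company's Lanchester term is $\pm(w-1)$ in period $0$. In the later periods it runs through the decreasing moves of \eqref{eq:camp} with alternating signs. Its sum is therefore $O(H)$. The relative advertising term is at most $H+1$ in absolute value in period $0$, and at most $3$ afterwards. Its sum is also $O(H)$.

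The company's efficiency is at most $H$ in period $0$, and it is within $3$ of $H-2i$ in period $i\ge1$. So its spending over the campaign is $(1+o(1))\,cH^3/12$. This dominates the other two terms, because $cH^2\to\infty$. The cost per period of every campaign is thus
\[
(1+o(1))\frac{cH^2}6=\Big(\frac13+o(1)\Big)\Big(\frac2c\Big)^{1/3}.
\]
For fixed $c$, the periods before the first campaign and those of an unfinished campaign do not affect long-run averages.
\end{proof}

\section{Conclusion}

Repetition separates the two behaviors of \cite{CD} in a way that the one-shot game does not show. Taking the market shares as given always leads to equilibrium. Anticipating the consumers leads to a cheaper equilibrium when $c>c_0$, and it is still cheaper when $c$ is sufficiently small. For $c\le1/75$, however, the market never settles: it changes hands entirely in most periods, and the campaigns follow an ergodic expanding map. For $c\le1/125$ their durations spell out a continued fraction. The full description of the range $1/75<c\le c_0$, and the case of forward-looking companies, remain open.

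\begin{thebibliography}{99}

\bibitem{AGPS} I. Anagnostides, I. Gemp, G. Piliouras and K. Spendlove, \emph{Chaos in autobidding auctions}, arXiv:2602.09118.

\bibitem{BCFMP} J. Bielawski, T. Chotibut, F. Falniowski, M. Misiurewicz and G. Piliouras, \emph{Natural invariant measures for chaotic game dynamics: finding order in chaos}, arXiv:2607.21805.

\bibitem{CD} R. Carmona and G. Dayan{\i}kl{\i}, \emph{Mean field game model for an advertising competition in a duopoly}, Int. Game Theory Rev., 23(4), 2150024; arXiv:2201.05182.

\bibitem{CLP} Y. K. Cheung, S. Leonardos and G. Piliouras, \emph{Learning in markets: greed leads to chaos but following the price is right}, arXiv:2103.08529.

\bibitem{DM} R.-A. Dana and L. Montrucchio, \emph{Dynamic complexity in duopoly games}, J. Econom. Theory, 40 (1986), pp. 40--56.

\bibitem{JKN} J. de Jonge, C. Kraaikamp and H. Nakada, \emph{Orbits of $N$-expansions with a finite set of digits}, Monatsh. Math., 198 (2022).

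\bibitem{KL} C. Kraaikamp and N. Langeveld, \emph{Invariant measures for continued fraction algorithms with finitely many digits}, J. Math. Anal. Appl., 454 (2017); arXiv:1606.05099.

\bibitem{KL2} C. Kraaikamp and N. Langeveld, \emph{On matching and periodicity for $(N,\alpha)$-expansions}, Ramanujan J. (2024).

\bibitem{LY} A. Lasota and J. A. Yorke, \emph{On the existence of invariant measures for piecewise monotonic transformations}, Trans. Amer. Math. Soc., 186 (1973), pp. 481--488.

\bibitem{MT} E. Maskin and J. Tirole, \emph{A theory of dynamic oligopoly, II: price competition, kinked demand curves, and Edgeworth cycles}, Econometrica, 56 (1988), pp. 571--599.

\bibitem{MS} A. Matsumoto and F. Szidarovszky, \emph{Nonlinear duopoly games with advertisement}, Discussion Paper 98, Chuo University, 2007.

\bibitem{Puu} T. Puu, \emph{Chaos in duopoly pricing}, Chaos Solitons Fractals, 1 (1991), pp. 573--581.

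\bibitem{RG} D. Radi and L. Gardini, \emph{Ambiguity aversion as a route to randomness in a duopoly game}, arXiv:2311.11366.

\bibitem{Rand} D. Rand, \emph{Exotic phenomena in games and duopoly models}, J. Math. Econom., 5 (1978), pp. 173--184.

\bibitem{VB} J. M. Villas-Boas, \emph{Predicting advertising pulsing policies in an oligopoly: a model and empirical test}, Marketing Sci., 12 (1993), pp. 88--102.

\end{thebibliography}

\end{document}
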